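# Finite-time Limits of Byzantine-Resilient Distributed State Estimation under the Minimal Observability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents estimates a vector in $\mathbb R^d$ from private, noisy linear measurements, and up to $b$ agents are Byzantine. On a complete network the task is solvable exactly when the state stays observable after any $2b$ agents are deleted. We ask how fast it can be solved under this condition alone. Let $\kappa$ be the worst condition number left by such a deletion. If faulty agents are merely silent, $O(\sqrt\kappa)$ rounds of gradient exchange halve the error in every dimension. We show that Byzantine faults move $\sqrt\kappa$ into the *exponent*. We give an algorithm that halves the error in $n^{O(\sqrt\kappa)}$ rounds, whatever the dimension, together with a finite-time bound under noise and a version for incomplete networks. Conversely, with a small constant fraction of faulty agents, every randomized algorithm built from finite-precision gradients, projections or other coordinate-free local operations needs $\exp(\Omega(\min\{\sqrt\kappa+\kappa^{1/3}\log n,\;n,\;\log d\}))$ such operations. The lower bound is unconditional and allows unlimited memory and computation. In this model, a dimension-free guarantee that is polynomial in $n$ exists if and only if $\kappa$ is bounded.

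## I. Introduction

In distributed state estimation, each agent sees a few linear functions of an unknown state $\theta^*\in\mathbb R^d$ and must rely on other agents for the rest. When $d$ is large, agents exchange estimates or gradients rather than their observation matrices. This is attractive because the number of exchanges is governed by the conditioning of the problem and does not grow with $d$.

Su and Shahrampour [1] showed that a dimension-free contraction rate can survive Byzantine faults. Their algorithm combines gradient steps with coordinate-wise trimmed means, and their analysis requires an $\ell_1$ contraction property of the observation matrices. They closed by asking for the minimal condition on these matrices.

If time is ignored, the answer on a complete network is *$2b$-sparse observability*: the state must remain observable after any $2b$ agents are removed [2]–[4]. For the finite-time guarantees that motivate [1], the question is different. Known geometric rates need stronger assumptions, and known methods that need only sparse observability either collect the matrices or try every candidate set of faulty agents. Could a better aggregation rule be fast under the minimal condition?

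We prove that none can, and we determine the optimal cost up to a logarithmic factor in the exponent.

### A. Our Contributions

Let $\kappa$ be the condition number that quantifies sparse observability (Assumption 1). Let $Q^*(n,\kappa)$ be the number of local operations, such as gradient evaluations, needed to halve the error in every dimension when $b=\lfloor\beta n\rfloor$. For each fixed $\beta\in(0,1/8]$, and for $\kappa$ between a constant and $n^2$, we prove

$$
\Omega\big(\sqrt\kappa+\kappa^{1/3}\ln n\big)\;\le\;\ln Q^*(n,\kappa)\;\le\;O\Big(\sqrt\kappa\,\ln\frac{en}{\sqrt\kappa}\Big). \tag{1}
$$

For the upper bound (Theorem 1), gradient descent is run on small *committees* of agents. A committee need not observe the state. Nevertheless, the committees' outputs determine exactly what any large set of good agents would have computed. The method tolerates noise, and it extends to incomplete networks with local communication (Theorem 3).

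The lower bound (Theorem 2) is our main result. It covers every way of aggregating the results of local operations, including randomized and history-dependent ones. It holds with noiseless measurements and with faulty agents that only replace some of their readings by zero. It also holds when any three quarters of the agents form a well-conditioned system, however small $\beta$ is. For example, with $n\approx\ln d$ and $\kappa=n^2$, silent faults cost $O(\log d)$ rounds, whereas Byzantine faults cost $d^{\Omega(1)}$ operations.

The scope has two limits. The lower bound concerns the access model of Definition 1, so it is not a communication bound for arbitrarily encoded messages. Our algorithm saves communication, but its local selection step takes exponential time.

### B. Related Literature

Sparse observability was identified as the exact condition for centralized secure estimation in [2]–[4]. Its counterpart in optimization is $2f$-redundancy [5], and Mitra and Sundaram [6] give necessary conditions for networks. Chong, Wakaiki and Hespanha [4] compare a bank of estimators indexed by subsets of sensors, and our selection rule is theirs. An and Yang [7] switch among candidate fault sets in a distributed setting. Such banks have size $2^{\Theta(n)}$ when $b$ is proportional to $n$. We reconstruct the whole bank from $n^{O(\sqrt\kappa)}$ runs.

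Fast rates are known under additional assumptions. Besides [1], the filters of [8], [9] converge geometrically when the faulty fraction is below a threshold set by a condition number. Roy et al. [10] obtain finite-time rates for a known sensing matrix under a null-space condition. Gaucher et al. [11] accelerate robust aggregation under bounded heterogeneity. Theorem 2 shows that polynomial rates do require some assumption beyond sparse observability.

Several lower bounds for Byzantine learning concern statistical error or the breakdown point [12], [13], or aggregation rules that ignore the past [14]. Ours concerns time, on instances where exact recovery is possible. Secure state reconstruction is NP-hard [15]. Over finite fields, even unique decoding is NP-hard under randomized reductions [16]. Those results bound computation on public data, while computation is free in our model.

Our proofs borrow several ideas. Chebyshev acceleration and oracle lower bounds are classical [17], and hiding an instance by a random rotation is standard [18]. Fault-free gradient complexity of regression is studied in [19]. Low-degree expansions of parameter-dependent solutions are common in numerical analysis [20]. Communication arguments have been applied to matrix-vector queries [21] and to narrow cuts in networks [22]. Lemma 6 is the disjointness argument of Bar-Yossef et al. [23]. To our knowledge, the committee algorithm, the well-conditioned encoding of disjointness in Lemma 4, and the characterization (1) are new.

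## II. Problem Formulation

### A. Network Model

The agents $\mathcal V=\{1,\dots,n\}$ communicate over an undirected graph, which is complete until Section VI. In one synchronous round, an agent may send each neighbor one request and one reply, both in $\mathbb R^d$. Agents know $n$, $b$, their own index, and the indices of their neighbors.

### B. Observation Model

In round $t$, agent $i$ measures

$$y_i(t)=H_i\theta^*+w_i(t).$$

Only agent $i$ knows $H_i$. As in [1], the noise is independent across agents and i.i.d. over time, with mean zero, covariance $\Sigma_i$, and $\|w_i(t)\|\le C$. Norms are Euclidean for vectors and spectral for matrices. We write $M_i=H_i^\top H_i$ and $M_W=\sum_{i\in W}M_i$.

### C. Fault Model

An unknown set $\mathcal A$ of at most $b<n/2$ agents is Byzantine. These agents know the whole system, may collude, and may send different messages to different recipients. A missing message is read as zero. The good agents are $\mathcal G=\mathcal V\setminus\mathcal A$.

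### D. Local Functions and the Minimal Condition

Let $\bar y_i(t)$ and $\bar w_i(t)$ denote averages over the first $t$ rounds. The empirical function $f_{i,t}(x)=\frac12\|H_ix-\bar y_i(t)\|^2$ has gradient

$$\nabla f_{i,t}(x)=M_i(x-\theta^*)-H_i^\top\bar w_i(t). \tag{2}$$

**Assumption 1.** For a known $\kappa\ge1$, we have $M_{\mathcal G}\preceq I$, and $M_{\mathcal G\setminus S}\succeq I/\kappa$ whenever $|S|\le b$.

The upper bound only fixes the scale. Positive definiteness is necessary if an algorithm is to work for all states and fault sets. Indeed, if $M_{\mathcal G\setminus S}v=0$, the agents in $\mathcal G\setminus S$ cannot distinguish state $\theta^*$ with fault set $\mathcal A$ from state $\theta^*+v$ with fault set $S$.

**Remark 1.** Let $\phi=|\mathcal G|$. The complete-network theorem of [1] assumes that $\sum_{j\in\mathcal G}\|(I-M_j)\mathbf e_l\|_1\le\rho(\phi-b)$ for every coordinate vector $\mathbf e_l$, where $\rho<1$. This gives $\big\||W|I-M_W\big\|\le\rho(\phi-b)$ for every $W\subseteq\mathcal G$. If $\phi\ge2b$, Assumption 1 follows after rescaling, with $\kappa=3/(1-\rho)$.

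## III. Byzantine-Resilient State Estimation by Committees

After $k$ steps, gradient descent is a polynomial of degree at most $k$ in the indicators of the participating agents. Such a polynomial is determined by its values on sets of at most $k$ agents. The algorithm uses this fact to avoid running one estimator per candidate fault set.

### A. Algorithm

Set

$$k=\lceil2\sqrt\kappa\,\rceil,\qquad K=\sum_{l\le k}\binom nl,\qquad P=kK.$$

Let $\eta_1,\dots,\eta_k$ be the reciprocals of the Chebyshev nodes of $[1/\kappa,1]$. By the classical Chebyshev bound, $R(\lambda)=\prod_l(1-\eta_l\lambda)$ satisfies

$$\max_{1/\kappa\le\lambda\le1}|R(\lambda)|\le2e^{-2k/\sqrt\kappa}\le\tfrac18. \tag{3}$$

The first $P$ rounds only collect measurements. Epoch $r\ge1$ occupies rounds $rP+1,\dots,(r+1)P$.

> **Algorithm 1** (agent $i$, starting from an arbitrary $x_i^{(0)}$). In epoch $r$:
>
> 1. *Committee descent.* For each $J\subseteq\mathcal V$ with $|J|\le k$, start from $u_0=x_i^{(r-1)}$ and request gradients from $J$ to compute
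> $$u_l=u_{l-1}-\eta_l\sum_{j\in J}\nabla f_{j,rP}(u_{l-1}),\qquad l=1,\dots,k. \tag{4}$$
> Store $u(J)=u_k$.
>
> 2. *Extrapolation.* For each $W\subseteq\mathcal V$, set
> $$\hat u(W)=\sum_{J\subseteq W,\ |J|\le k}\ \sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,u(J'). \tag{5}$$
>
> 3. *Selection.* Among the sets $F$ with $|F|\le b$, choose one that minimizes
> $$\max_{|S|\le b}\big\|\hat u(\mathcal V\setminus F)-\hat u(\mathcal V\setminus(F\cup S))\big\|.$$
> Set $x_i^{(r)}=\hat u(\mathcal V\setminus F)$.

Only the first step uses communication. Each agent runs its own copy, so no agreement protocol is needed.

## IV. Finite-time Guarantee for Complete Networks

Faulty agents can corrupt most of the values $\hat u(W)$. The first lemma identifies values that they cannot affect, and the second shows that these suffice. All proofs are in the Appendix.

**Lemma 1.** For every $W\subseteq\mathcal G$, the vector $\hat u(W)$ equals the output of (4) with $J=W$.

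**Lemma 2.** For every good agent $i$,

$$\|x_i^{(r)}-\theta^*\|\le3\max_{|S|\le b}\|\hat u(\mathcal G\setminus S)-\theta^*\|.$$

**Theorem 1.** Let the network be complete and let Assumption 1 hold. Under Algorithm 1, $x_i^{(r)}\to\theta^*$ almost surely for every $i\in\mathcal G$. Moreover, for each $r\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\max_{i\in\mathcal G}\|x_i^{(r)}-\theta^*\|\le2^{-r}\max_{i\in\mathcal G}\|x_i^{(0)}-\theta^*\|+\sqrt{\frac{\kappa}{rP}}\Big(10\sqrt\tau+20C\sqrt{n\ln\tfrac1\delta}\Big), \tag{6}
$$

where $\tau=\sum_{j\in\mathcal G}\operatorname{trace}(\Sigma_j)$.

The noise term decays as the inverse square root of the elapsed time. The initial error halves every $P=n^{O(\sqrt\kappa)}$ rounds, regardless of $d$. We show next that the exponential dependence on $\sqrt\kappa$ is unavoidable.

## V. Finite-time Lower Bound for All Networks

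### A. Access Model

In this section the measurements are noiseless and $\|\theta^*\|\le1$. The data of agent $i$ are $M_i$ and $c_i=H_i^\top y_i$. We allow the algorithm to be centralized, so the bound applies to every network.

**Definition 1.** An algorithm with $Q$ *queries* and *precision* $B\ge1$ has a random seed and runs for $Q$ steps. At step $t$, it uses the seed and the earlier answers to choose an agent $i$, a vector $x_t\in\mathbb R^d$, and a map $\Psi_t$ into the unit ball of $\mathbb R^d$. The map must be *coordinate-free*: for every orthogonal $U$,

$$\Psi_t(UMU^\top,Uc,Ux_1,\dots,Ux_t)=U\,\Psi_t(M,c,x_1,\dots,x_t).$$

A good agent answers

$$g_t=\Psi_t(M_i,c_i,x_1,\dots,x_t)+2^{-B}\nu_t,$$

where the $\nu_t$ are independent standard Gaussian vectors. The output $\hat\theta$ is any function of the seed and the answers. All maps and choices are measurable.

The Gaussian term models round-off, and the unit ball fixes the scale at which it is measured. For example, $(M_ix_t-c_i)/(1+\|x_t\|)$ is a gradient query. After scaling, each of the following is also a single query: a proximal step, a projection onto the local solution set, a local Newton step, and any number of consecutive local gradient steps.

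The processing of answers is unrestricted and need not be coordinate-free. Thus the model includes the coordinate-wise trimming of [1], the filters of [8], [9], momentum, and Algorithm 1.

### B. Hard Instances

Fix $\beta\in(0,1/8]$, and set $b=\lfloor\beta n\rfloor$ and $h=\lfloor n/2\rfloor$. The notation $\lesssim$ hides factors that depend only on $\beta$. We form two *sides* $\sigma\in\{1,2\}$ of $h$ agents each, and index each side by $[h]$. If $n$ is odd, the remaining agent has $H_i=0$.

The state will describe a flow in each of two trees. Side $\sigma$ lets its flow end only in a private set $X_\sigma$ of leaves. The only state consistent with all but $b$ agents sends both flows to a common leaf.

Take the complete $\Delta$-ary tree of depth $m\ge1$, with root $o$ and $N=\Delta^m$ leaves. We require

$$2\le\Delta\le\sqrt h,\qquad \ell:=\Big\lfloor\frac b{4m}\Big\rfloor\ge16\ln(8\Delta),\qquad 2N\le d. \tag{7}$$

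Then $\beta h/8\le m\ell\le h$. Consequently,

$$s:=\lceil32h/\ell\rceil\lesssim m,\qquad q:=\lceil32h/(m\ell)\rceil\lesssim1.$$

*Labels.* We name each edge by its lower endpoint. Each edge $v$ receives a list of $\ell$ labels from $[h]$, and each leaf $z$ receives a further list of $m\ell$ labels. Let $\mu_i(v)$ and $\mu_i'(z)$ count the occurrences of $i$ in these lists. Given $\mathcal R\subseteq[h]$, an edge or leaf is *weak* if fewer than a quarter of the entries of its list lie in $\mathcal R$.

**Lemma 3.** The lists can be chosen so that the following hold.

1. For every internal vertex $v$, let $A_v$ be the $h\times\Delta$ matrix with entries $\mu_i(u)-\ell/h$, where $u$ ranges over the children of $v$. Then $\|A_v\|^2\le3\ell$.
2. For every $\mathcal R$ with $|\mathcal R|\ge h/2$, every connected set of weak edges has fewer than $s$ edges, and fewer than $q$ leaves are weak.

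*State space.* Choose unit vectors $\tilde a_z$, one per leaf, with pairwise inner products at most $1/(4q)$ in absolute value. By Hoeffding's inequality, normalized random sign vectors of length $\lceil64q^2\ln N\rceil$ have this property with positive probability. Put $a_z=(1,\tilde a_z)\in\mathbb R^p$, so that $p\lesssim\ln N$ and $\|a_z\|^2=2$. Gershgorin's theorem gives

$$\Big\|\sum_z\xi_za_z\Big\|^2\ge\frac12\sum_z\xi_z^2\quad\text{if $\xi$ has at most $2q$ nonzero entries.} \tag{8}$$

For $\xi\in\mathbb R^N$, define the flow through a vertex $v$ by

$$\Phi_v(\xi)=\sum_{z\text{ below }v}\xi_za_z,$$

where every vertex counts as lying below itself. A state is a pair $x=(\xi^1,\xi^2)$, with the Euclidean norm

$$\|x\|^2=\sum_{\sigma=1,2}\sum_v\|\Phi_v(\xi^\sigma)\|^2.$$

A fixed orthonormal basis identifies this space with $\mathbb R^{2N}$.

*Observation matrices.* Let $X_1,X_2$ be sets of leaves. Writing $\xi=\xi^\sigma$, agent $i$ of side $\sigma$ measures $1/4$ times each of the following quantities.

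- (M1) $\sqrt{\mu_i(v)/\ell}\;\Phi_v(\xi)$, for every edge $v$.
- (M2) $\ell^{-1/2}\sum_{u\text{ child of }v}\mu_i(u)\Phi_u(\xi)$, for every internal vertex $v$.
- (M3) $\sqrt{\mu'_i(z)/(m\ell)}\;\xi_z$, for every leaf $z$.
- (M4) $h^{-1/2}\xi_z$, for every leaf $z\notin X_\sigma$.
- (M5) $h^{-1/2}\big(\Phi_o(\xi^1)-\Phi_o(\xi^2)\big)$.
- (M6) $h^{-1/2}\sum_z\xi_z$.

If $d>2N$, we append $d-2N$ orthonormal coordinates to the state space of side 1. The flows ignore them, and each agent of side 1 measures them as in (M4). They play no further role and are omitted from the notation.

**Lemma 4.** There is $C_1=C_1(\beta)$ such that, whenever $|X_1\cap X_2|\le1$,

$$M_{\mathcal V}\preceq I,\qquad M_W\succeq\frac{I}{C_1m^2\min\{\Delta,m\}}\quad\text{for all }|W|\ge3n/4.$$

*The attack.* Let $\alpha=1/(2\sqrt{m+1})$. Every agent of either side answers queries as if its reading (M6) were $\alpha/(4\sqrt h)$ and all its other readings were zero. This behavior is defined for every pair $(X_1,X_2)$.

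Suppose that $X_1\cap X_2=\{z\}$, and let $\theta^*=\alpha(\mathbf e_z,\mathbf e_z)$, which is a unit vector. Its flows vanish off the path from $o$ to $z$. Hence an agent's readings are truthful unless its index appears in an edge list on this path or in the further list of $z$. At most $4m\ell\le b$ agents have such an index, and we declare them Byzantine. They simply replace some of their readings by zero.

*Rotation.* Let $\mathcal K_\sigma$ be the kernel of $\Phi_o$ in the state space of side $\sigma$. Let $O_1,O_2$ be independent, where $O_\sigma$ is a Haar-random orthogonal map on $\mathcal K_\sigma$ and the identity on its orthogonal complement. With $O=O_1\oplus O_2$, replace each $H_i$ by $H_iO^\top$ and $\theta^*$ by $O\theta^*$.

This preserves Lemma 4 and the validity of the attack. It also leaves (M5) unchanged, so the data of side $\sigma$ depend only on $(X_\sigma,O_\sigma)$.

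### C. Information Revealed by Queries

Let $\Pi$ consist of the seed and the $Q$ answers. An answer has at least $2N$ coordinates, but the rotation makes almost all of them uninformative. Mutual information is measured in bits.

**Lemma 5.** For any random $X=(X_1,X_2)$ that is independent of the rotation, the seed and the round-off,

$$I(X;\Pi)\le Q(2p+4Q)(B+1).$$

Finding a common leaf requires far more information.

**Lemma 6** (after [23]). Let $X_1,X_2\subseteq[N]$. Suppose that a transcript $\Pi'$ has a conditional density of the form $p_1(X_1,\pi)\,p_2(X_2,\pi)$ with respect to a fixed measure. Suppose also that some event of the transcript has probability zero whenever $X_1\cap X_2=\emptyset$, and probability at least $\epsilon$ whenever $|X_1\cap X_2|=1$. Then $I(X;\Pi')\ge\epsilon N/8$ for some distribution of $X$.

**Theorem 2.** For every $\beta\in(0,1/8]$ there are $c,C_0>0$ with the following property. Let $n,\kappa,d\ge C_0$, let $b=\lfloor\beta n\rfloor$, and set

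$$L=\min\big\{\sqrt\kappa+\kappa^{1/3}\ln n,\ \ n,\ \ \ln d\big\}.$$

For every algorithm with $Q,B\le e^{cL}$, there is a noiseless instance with $\|\theta^*\|=1$ and at most $b$ Byzantine agents such that

$$M_{\mathcal V}\preceq I,\qquad M_W\succeq I/\kappa\quad\text{for all }|W|\ge3n/4,$$

and yet

$$\mathbb P\big\{\|\hat\theta-\theta^*\|<\tfrac12\big\}\le e^{-cL}.$$

Since $2b\le n/4$, these instances satisfy Assumption 1 for every choice of the fault set. The trivial estimate $\hat\theta=0$ has error 1. The theorem says that halving this error is hard, even with exponentially many bits of precision.

To compare the two theorems, fix the precision $B=\lceil C_2(n\ln n+\ln d)\rceil$, where $C_2$ is a large absolute constant. Define $Q^*(n,\kappa)$ as the least $Q$ such that, in every dimension, some algorithm with $Q$ queries achieves error below $1/2$ with probability at least $2/3$. It must do so on all noiseless instances that satisfy Assumption 1 and $\|\theta^*\|\le1$.

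**Corollary 1.** For every $\beta\in(0,1/8]$ there is $C_3$ such that (1) holds for $C_3\le\kappa\le n^2$, with constants that depend only on $\beta$. Within this range:

- $Q^*(n,\kappa(n))$ is bounded by a polynomial in $n$ if and only if $\kappa(n)$ is bounded.
- $Q^*(n,n^a)=\exp(n^{a/2+o(1)})$ for every fixed $a\in(0,2]$.
- $Q^*(n,n^2)=2^{\Theta(n)}$, so trying every fault set is then optimal up to the constant in the exponent.

## VI. Finite-time Guarantee for Incomplete Networks

Committees can also operate through local communication. Let $\mathcal N_j$ be the set of neighbors of $j$, and let $\mathcal L_W$ be the Laplacian of the subgraph induced by $W$. For a known coupling weight $\gamma>0$, put

$$\mathbf M_W=\operatorname{diag}(M_j:j\in W)+\gamma\,\mathcal L_W\otimes I.$$

**Assumption 2.** For a known $\kappa\ge1$, we have $I/\kappa\preceq\mathbf M_{\mathcal G\setminus S}\preceq I$ whenever $|S|\le b$.

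Here $\kappa$ reflects both the measurements and the graph. The matrix $\mathbf M_{\mathcal G\setminus S}$ is positive definite exactly when every connected component of $\mathcal G\setminus S$ observes the state. This is necessary by the argument of Section II-D, because a component hears from outside only through $\mathcal A\cup S$ (compare [6]).

Now set

$$k=\Big\lceil\tfrac12\sqrt\kappa\,\ln(16\sqrt n)\Big\rceil,\qquad P=k\sum_{l\le k+1}\binom nl,$$

and use the corresponding Chebyshev steps. In epoch $r$, the committees $J$ with $|J|\le k+1$ take turns. Each $j\in J$ starts from $u_j=x_j^{(r-1)}$, and the members simultaneously perform

$$u_j\leftarrow u_j-\eta_l\Big(\nabla f_{j,rP}(u_j)+\gamma\sum_{j'\in\mathcal N_j\cap J}(u_j-u_{j'})\Big),\qquad l=1,\dots,k. \tag{9}$$

For $J\subseteq\mathcal V\setminus\{i\}$ with $|J|\le k$, agent $i$ records as $u(J)$ its own final value in the committee $J\cup\{i\}$. It then performs extrapolation and selection with $\mathcal V\setminus\{i\}$ in place of $\mathcal V$.

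**Theorem 3.** Under Assumption 2, this algorithm satisfies both conclusions of Theorem 1, with the present $\kappa$ and $P$.

## VII. Conclusion

Sparse observability makes Byzantine-resilient estimation possible at a dimension-free rate. For algorithms built from coordinate-free local operations, the optimal cost of halving the error is exponential in $\sqrt\kappa$, whereas $O(\sqrt\kappa)$ rounds suffice against silent faults. For these algorithms, the condition on $\kappa$ that permits a guarantee polynomial in the network size is exactly that it be bounded.

Two questions remain open. The exponents in (1) differ by up to a factor of order $\log n$. We also do not know whether the lower bound extends to exact arithmetic or to arbitrarily encoded messages of about $d$ numbers. Either extension would need different instances.

## Appendix

### Proof of Lemma 1

For $\omega\in\{0,1\}^{\mathcal G}$, run (4) with the sum replaced by $\sum_{j\in\mathcal G}\omega_j\nabla f_{j,rP}$. The gradients are affine, so by induction $u_l(\omega)$ is a polynomial of degree at most $l$ in $\omega$. Using $\omega_j^2=\omega_j$, we obtain vectors $\varphi_J$ such that

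$$u_k(\mathbf 1_W)=\sum_{J\subseteq W,\ |J|\le k}\varphi_J\qquad\text{for all }W\subseteq\mathcal G.$$

Möbius inversion gives $\varphi_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}u_k(\mathbf 1_{J'})$. A committee $J'\subseteq\mathcal G$ answers truthfully, so $u_k(\mathbf 1_{J'})=u(J')$. Substitution gives (5). ∎

### Proof of Lemma 2

Let $\varepsilon$ be the maximum in the statement. The candidate $\mathcal A$ has objective value at most $2\varepsilon$, and hence so does the chosen set $F$. Taking $S=\mathcal A$ gives $\|\hat u(\mathcal V\setminus F)-\hat u(\mathcal G\setminus F)\|\le2\varepsilon$. Since $\|\hat u(\mathcal G\setminus F)-\theta^*\|\le\varepsilon$, the claim follows. ∎

### Proof of Theorem 1

Let $W=\mathcal G\setminus S$ with $|S|\le b$. Let $H_W$ and $\bar w_W$ stack the matrices and averaged noises of $W$, and write $\bar w=\bar w_{\mathcal G}$. By Lemma 1 and (2),

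$$\hat u(W)-\theta^*=R(M_W)\big(x_i^{(r-1)}-\theta^*\big)+\big(I-R(M_W)\big)M_W^{-1}H_W^\top\bar w_W(rP).$$

Also $\|M_W^{-1}H_W^\top\|^2=\|M_W^{-1}\|\le\kappa$. Put $E_r=\max_{i\in\mathcal G}\|x_i^{(r)}-\theta^*\|$. By (3) and Lemma 2, on every sample path and under every attack,

$$E_r\le\tfrac12E_{r-1}+\tfrac72\sqrt\kappa\,\|\bar w(rP)\|. \tag{10}$$

The strong law gives $\bar w(rP)\to0$, so $E_r\to0$ almost surely.

Unrolling (10) gives $E_r\le2^{-r}E_0+\frac72\sqrt\kappa\,Z$, where

$$Z=\sum_{l=0}^{r-1}2^{-l}\|\bar w((r-l)P)\|.$$

We have $r-l\ge r/(l+1)$ and $\mathbb E\|\bar w(t)\|\le\sqrt{\tau/t}$. Since $\sum_{l\ge0}2^{-l}(l+1)=4$, Cauchy–Schwarz gives $\mathbb EZ\le\sqrt{8\tau/(rP)}$.

The variable $Z$ depends on at most $nrP$ independent noise vectors. Changing one of them changes $Z$ by at most $\sum_l2^{-l}\,2C(l+1)/(rP)\le8C/(rP)$. By McDiarmid's inequality,

$$Z\le\mathbb EZ+C\sqrt{32n\ln(1/\delta)/(rP)}$$

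with probability at least $1-\delta$. This proves (6). ∎

### Proof of Lemma 3

First draw the labels on the edges leaving one internal vertex $v$ independently and uniformly. Each column of $A_v$ is a sum of $\ell$ independent vectors of the form $\mathbf e_{\text{label}}-\mathbf 1/h$, each of squared norm $1-1/h$.

The inner product of two different such vectors has mean zero given either one, and variance at most $1/h$. Inner products of distinct unordered pairs are therefore uncorrelated. Hence $\mathbb EA_v^\top A_v=\ell(1-1/h)I$, and every entry of $A_v^\top A_v$ has variance at most $2\ell^2/h$. Since $\Delta^2\le h$,

$$\mathbb E\|A_v^\top A_v-\mathbb EA_v^\top A_v\|_F^2\le2\ell^2.$$

By Markov's inequality, $\|A_v\|^2\le3\ell$ with probability at least $1/2$.

Now draw these labels *conditioned on* $\|A_v\|^2\le3\ell$, independently for each $v$. Draw the further leaf lists independently and uniformly. Property 1 then holds surely.

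Fix $\mathcal R$ with $|\mathcal R|\ge h/2$. By Hoeffding's inequality, an unconditioned list of length $\ell'$ is weak with probability at most $e^{-\ell'/8}$. Conditioning costs at most a factor 2 per parent vertex. Thus $s$ given edges are all weak with probability at most $(2e^{-\ell/8})^s$.

A connected set of $s$ edges is specified by its top vertex and a depth-first traversal. There are at most $N(4\Delta)^s$ such sets. By (7), $8\Delta\le e^{\ell/16}$ and $N\le e^{m\ell/16}\le e^{h/16}$. A union bound over $\mathcal R$ shows that the statement about edges fails with probability at most

$$2^hN(8\Delta e^{-\ell/8})^s\le2^he^{h/16}e^{-\ell s/16}\le2^he^{h/16}e^{-2h}<\tfrac12.$$

The statement about leaves fails with probability at most

$$2^h(Ne^{-m\ell/8})^q\le2^he^{-m\ell q/16}\le2^he^{-2h}<\tfrac12.$$

Hence some choice of lists has both properties. ∎

### Proof of Lemma 4

We omit the common factor $1/4$ from all measurements.

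**Upper bound.** The columns of $A_v$ sum to zero, and $\Phi_v$ is the sum of the flows through the children of $v$. Hence, for an internal vertex $v$ with children $u$,

$$\frac1\ell\sum_{i\in[h]}\Big\|\sum_u\mu_i(u)\Phi_u\Big\|^2\le3\sum_u\|\Phi_u\|^2+\frac\ell h\|\Phi_v\|^2.$$

Summed over all agents, the squares of (M1)–(M6) are therefore at most $1,\,4,\,\frac12,\,\frac12,\,4$ and $1$ times $\|x\|^2$, respectively. The total is at most $16\|x\|^2$, which gives $M_{\mathcal V}\preceq I$.

**Lower bound.** Fix $W$ with $|W|\ge3n/4$. It omits at most $\lfloor n/4\rfloor\le h/2$ agents, so it contains a set $\mathcal R_\sigma$ of at least $h/2$ agents of each side. Let $D$ be the sum of the squared measurements of $x$ over $W$, and put $\Theta=\min\{\Delta,m\}$. We must show that $\|x\|^2\lesssim m^2\Theta D$.

On side $\sigma$, call an edge *free* if fewer than $\ell/128$ entries of its list lie in $\mathcal R_\sigma$. Free edges are weak. Call a leaf *open* if it is weak and belongs to $X_\sigma$, and *closed* otherwise. On each side, (M1) and (M3)–(M6) give

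$$\sum_{v\text{ not free}}\|\Phi_v\|^2\le128D,\qquad\sum_{z\text{ closed}}\xi_z^2\le4D, \tag{11}$$

$$\|\Phi_o(\xi^1)-\Phi_o(\xi^2)\|^2\le2D,\qquad\Big(\sum_z\xi_z\Big)^2\le2D. \tag{12}$$

*Step 1: flow that leaves the free edges is observed.* For an internal vertex $v$, let $\lambda_v$ be the sum of $\Phi_u$ over its non-free child edges $u$. For a closed leaf put $\lambda_z=\Phi_z$, and for an open leaf put $\lambda_z=0$. We claim that

$$\sum_v\|\lambda_v\|^2\lesssim\Theta D. \tag{13}$$

Cauchy–Schwarz and (11) give the bound with $\Delta$ in place of $\Theta$. It remains to prove it with $m$.

Fix an internal vertex $v$. Its free child edges form a connected set of weak edges, so there are at most $s-1\le32h/\ell$ of them. Their lists contain at most $h/4$ members of $\mathcal R_\sigma$ in total. Thus at least $h/4$ agents $i\in\mathcal R_\sigma$ appear in none of these lists. For each such agent,

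$$G_{i,v}:=\sum_{u}\mu_i(u)\Phi_u=\frac\ell h\lambda_v+\sum_{u\text{ not free}}A_v(i,u)\Phi_u,$$

where $u$ ranges over the children of $v$. Isolate the term with $\lambda_v$, square, and sum over these agents. Property 1 of Lemma 3 gives

$$\|\lambda_v\|^2\le\frac{8h}{\ell}\Big(\frac1\ell\sum_{i\in\mathcal R_\sigma}\|G_{i,v}\|^2+3\sum_{u\text{ not free}}\|\Phi_u\|^2\Big).$$

The first term in parentheses is a sum of squared measurements (M2). Summing over $v$, and using (11) and $h/\ell\lesssim m$, proves (13).

*Step 2: clusters.* A *cluster* is a connected component of the graph formed by all vertices and the free edges of one side. By Lemma 3, a cluster $\mathcal C$ has at most $s$ vertices, and its set $Z_{\mathcal C}$ of open leaves has fewer than $q$ elements. Induction from the bottom of the cluster shows that, for $v\in\mathcal C$,

$$\Phi_v=\sum_{z\in Z_{\mathcal C}\text{ below }v}\xi_za_z+\sum_{u\in\mathcal C\text{ below }v}\lambda_u. \tag{14}$$

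Put $\Lambda_{\mathcal C}=\sum_{u\in\mathcal C}\|\lambda_u\|$ and $\zeta_{\mathcal C}=(\sum_{z\in Z_{\mathcal C}}\xi_z^2)^{1/2}$. By (13), (14) and Cauchy–Schwarz,

$$\sum_{\mathcal C}\Lambda_{\mathcal C}^2\lesssim s\Theta D,\qquad\|\Phi_v\|\le\sqrt{2q}\,\zeta_{\mathcal C}+\Lambda_{\mathcal C}\quad(v\in\mathcal C). \tag{15}$$

*Step 3: clusters that do not contain a root.* Let $v$ be the top vertex of such a cluster. By (8) and (14), $\zeta_{\mathcal C}\le\sqrt2\,(\|\Phi_v\|+\Lambda_{\mathcal C})$. The edge $v$ is not free, and different clusters have different top vertices. By (11) and (15), the sum of $\zeta_{\mathcal C}^2$ over these clusters is $\lesssim s\Theta D$.

*Step 4: the two root clusters.* Call them $\mathcal C_1$ and $\mathcal C_2$. Let $\bar\xi^\sigma$ agree with $\xi^\sigma$ on $Z_{\mathcal C_\sigma}$ and vanish elsewhere. Put $Y=\sqrt D+\Lambda_{\mathcal C_1}+\Lambda_{\mathcal C_2}$, so that $Y^2\lesssim s\Theta D$. By (12) and (14),

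$$\Big\|\sum_z(\bar\xi^1_z-\bar\xi^2_z)a_z\Big\|\lesssim Y.$$

At most $2q$ coefficients are nonzero, so (8) gives $|\bar\xi_z^1-\bar\xi_z^2|\lesssim Y$ for every $z$. Since $\bar\xi^\sigma$ is supported on $X_\sigma$, it follows that $|\bar\xi^\sigma_z|\lesssim Y$ for every $z\notin X_1\cap X_2$.

The first coordinate of (14) at the root, together with (12), gives $|\sum_z\bar\xi_z^\sigma|\lesssim Y$. This sum has fewer than $q\lesssim1$ nonzero terms, and at most one of them is indexed by $X_1\cap X_2$. That term is therefore also $\lesssim Y$ in absolute value. Hence $\zeta_{\mathcal C_\sigma}^2\lesssim s\Theta D$.

Combining (15) with Steps 3 and 4,

$$\|x\|^2\le\sum_{\mathcal C}s\big(\sqrt{2q}\,\zeta_{\mathcal C}+\Lambda_{\mathcal C}\big)^2\lesssim s^2\Theta D\lesssim m^2\Theta D.\qquad∎$$

### Proof of Lemma 5

Condition on the seed and on $g_1,\dots,g_{t-1}$. This fixes the first $t$ queries. For $l\le t$, let $\psi_l(X,O)$ be the answer to query $l$ before round-off.

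Let $\mathcal K'_\sigma$ consist of the vectors of $\mathcal K_\sigma$ that are orthogonal to $x_1,\dots,x_t,g_1,\dots,g_{t-1}$. The orthogonal complement of $\mathcal K_1'\oplus\mathcal K_2'$ has dimension at most $2p+2(2t-1)$. Let $\Gamma$ be the product of the orthogonal groups of $\mathcal K'_1$ and $\mathcal K'_2$, acting as the identity on this complement.

Every $U\in\Gamma$ fixes the query vectors and the earlier answers. Replacing $O$ by $UO$ replaces each pair $(M_i,c_i)$ by $(UM_iU^\top,Uc_i)$. Definition 1 therefore gives

$$\psi_l(X,UO)=U\psi_l(X,O)\qquad(l\le t).$$

Given also $X$, the density of $O$ with respect to Haar measure is proportional to

$$\prod_{l<t}\exp\big(-4^B\|g_l-\psi_l(X,O)\|^2/2\big).$$

Since $Ug_l=g_l$, this density is unchanged by $O\mapsto UO$. Thus, for every value of $X$, the conditional law of $\psi_t$ is $\Gamma$-invariant.

Form $\bar\psi$ from $\psi_t$ by rotating its component in each $\mathcal K'_\sigma$ onto a fixed ray of that space. Then $\bar\psi$ lies in the unit ball of a fixed subspace of dimension at most $2p+4t$. By invariance, $(X,g_t)$ has the same conditional law as

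$$\big(X,\;U(\bar\psi+2^{-B}\nu)\big),$$

where $U$ is Haar on $\Gamma$, $\nu$ is standard Gaussian, and both are independent of each other and of $(X,\bar\psi)$.

By data processing and the Gaussian maximum-entropy bound, the conditional mutual information between $X$ and $g_t$ is at most

$$I(\bar\psi;\bar\psi+2^{-B}\nu)\le\frac{2p+4t}{2}\log_2(1+4^B)\le(2p+4t)(B+1).$$

The chain rule completes the proof. ∎

### Proof of Lemma 6

We reproduce the argument of [23], since our transcripts are continuous. Independently for each $z$, draw a uniform side $\sigma_z$ and a uniform bit $\chi_z$. Put $z$ into $X_{\sigma_z}$ if $\chi_z=1$, and into neither set otherwise. The transcript depends on $(\sigma,\chi)$ only through $X$, and the bits are independent. Hence

$$I(X;\Pi')\ge I(\chi;\Pi'\mid\sigma)\ge\sum_zI(\chi_z;\Pi'\mid\sigma).$$

Fix $z$ and the sides of all other elements. Let $\mathsf P_{00},\mathsf P_{01},\mathsf P_{10},\mathsf P_{11}$ be the transcript densities when the two membership bits of $z$ are set as indicated and the other elements remain random. With the sides fixed, the two sets are independent. The product form therefore survives averaging, and $\mathsf P_{00}\mathsf P_{11}=\mathsf P_{01}\mathsf P_{10}$.

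Let $\mathsf h^2(\mathsf P,\mathsf P')=1-\int\sqrt{\mathsf P\mathsf P'}$ be the squared Hellinger distance. The binary entropy at $a$ is at most $2\sqrt{a(1-a)}$. Consequently, a uniform bit that selects between $\mathsf P$ and $\mathsf P'$ has mutual information at least $\mathsf h^2(\mathsf P,\mathsf P')$ with the resulting sample. Averaged over $\sigma_z$, the information about $\chi_z$ is thus at least

$$\tfrac12\mathsf h^2(\mathsf P_{00},\mathsf P_{10})+\tfrac12\mathsf h^2(\mathsf P_{00},\mathsf P_{01})\ge\tfrac14\mathsf h^2(\mathsf P_{10},\mathsf P_{01})=\tfrac14\mathsf h^2(\mathsf P_{00},\mathsf P_{11}).$$

The event in the statement has probability zero under $\mathsf P_{00}$ and at least $\epsilon$ under $\mathsf P_{11}$. Cauchy–Schwarz gives $\mathsf h^2(\mathsf P_{00},\mathsf P_{11})\ge1-\sqrt{1-\epsilon}\ge\epsilon/2$. Summing over $z$ proves the lemma. ∎

### Proof of Theorem 2

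**Parameters.** Take $c_1>0$ small in terms of $\beta$, and then take $C_0$ large. This makes $L$ as large as needed.

*Case 1: $\sqrt\kappa\ge L/2$.* Set $\Delta=2$ and $m=\lfloor c_1L\rfloor$. Then $2C_1m^2\le8C_1c_1^2\kappa\le\kappa$.

*Case 2: $\sqrt\kappa<L/2$.* Then $\kappa^{1/3}\ln n\ge L/2$. Set

$$m=\lceil4c_1L/\ln n\rceil,\qquad\Delta=\lfloor e^{c_1L/m}\rfloor.$$

We have $\min\{c_1L,\frac18\ln n\}\le c_1L/m\le\frac14\ln n$, so $2\le e^{c_1L/(2m)}\le\Delta\le\sqrt h$. Also $m\le1+8c_1\kappa^{1/3}$, so $C_1m^3\le\kappa$.

In both cases $c_1L/2\le\ln N\le c_1L$. Hence $2N\le2d^{c_1}\le d$ and $m\ln\Delta\le c_1n$. The latter gives $\ell\ge64\ln\Delta\ge16\ln(8\Delta)$ for small $c_1$. Thus (7) holds, and Lemma 4 gives the required bounds on $M_{\mathcal V}$ and $M_W$.

**Reduction.** Suppose that the algorithm achieves error below $1/2$ with probability at least $\epsilon$ on every rotated instance with $|X_1\cap X_2|=1$. Consider two parties, where party $\sigma$ holds $X_\sigma$ and privately draws $O_\sigma$. The seed is public, and party $\sigma$ answers the queries to side $\sigma$. Party 1 also answers for the leftover agent, if there is one.

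Once $\hat\theta=(\hat\theta^1,\hat\theta^2)$ is known, the parties append the following messages.

1. Each party $\sigma$ finds a leaf $z$ that minimizes $\|\hat\theta^\sigma-\alpha O_\sigma\mathbf e_z\|$, and announces its ancestor at depth $\lceil m/2\rceil$.
2. Party 1 announces which of the at most $2\sqrt N$ leaves below these two vertices belong to $X_1$.
3. Party 2 announces whether one of those members of $X_1$ also belongs to $X_2$.

These messages use at most $2\lceil\log_2N\rceil+2\sqrt N+1\le7\sqrt N$ bits. Call the extended transcript $\Pi'$. Given the rotations, its density is a product of factors, each of which involves only one party's input and rotation. Integrating over the independent rotations gives the product form required by Lemma 6.

Party 2 never reports a common element of disjoint sets. Suppose instead that $X_1\cap X_2=\{z\}$ and $\|\hat\theta-\theta^*\|<1/2$. On at least one side $\sigma$, the error is below $1/\sqrt8$.

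If $z'$ and $z$ have different ancestors at depth $\lceil m/2\rceil$, their paths differ on at least $(m+1)/2$ levels. Each such level contributes $4\alpha^2=1/(m+1)$ to $\|\alpha\mathbf e_z-\alpha\mathbf e_{z'}\|^2$. These two vectors are therefore at distance at least $2/\sqrt8$. Hence party $\sigma$ announces the ancestor of $z$, and the common element is reported.

Lemmas 5 and 6 now give

$$\frac{\epsilon N}8\le Q(2p+4Q)(B+1)+7\sqrt N.$$

Set $c=c_1/12$. Then $Q,B\le e^{cL}\le N^{1/6}$. Since $p\lesssim\ln N$, we obtain $\epsilon\lesssim N^{-1/2}\le e^{-3cL}$. For large $C_0$ this excludes $\epsilon=e^{-cL}$, so some instance has a smaller success probability. ∎

### Proof of Corollary 1

**Lower bound.** Take $d=\lceil e^n\rceil$. Since $\kappa\le n^2$, we have $L\ge\frac13(\sqrt\kappa+\kappa^{1/3}\ln n)$. For large $C_3$, also $B\le n^{c\kappa^{1/3}/3}\le e^{cL}$. Theorem 2 then gives $Q^*>e^{cL}$.

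**Upper bound.** Run one epoch of Algorithm 1 from $x^{(0)}=0$. It uses at most $k^2K$ gradient queries. We have $K\le(en/k)^k$ if $k\le n$, and $K=2^n$ otherwise. In both cases $\ln(k^2K)=O(\sqrt\kappa\ln(en/\sqrt\kappa))$.

It remains to control round-off. By Markov's inequality, with probability at least $2/3$ every round-off vector has norm at most $\varpi=2^{-B}\sqrt{3k^2Kd}$. For large $C_2$ we have $k\varpi\le1$.

Consider a committee $J$ of good agents. Since $\|I-\eta_lM_J\|\le\kappa$, its exact iterates satisfy $\|u_l\|\le1+\kappa^l$. The deviation $\varepsilon_l$ of the computed iterate therefore obeys

$$\varepsilon_{l+1}\le\kappa\varepsilon_l+\kappa k\varpi(2+\kappa^l+\varepsilon_l)\le2\kappa\varepsilon_l+3k\varpi\kappa^{l+1}.$$

Thus $\varepsilon_k\le3k\varpi(2\kappa)^k$. Formula (5) has at most $2^kK$ terms, so each $\hat u(W)$ with $W\subseteq\mathcal G$ changes by at most $3kK(4\kappa)^k\varpi$. Because $k\le2n$, $\kappa\le n^2$ and $K\le2^n$, this is below $1/100$ for large $C_2$. By (3) and Lemma 2, the final error is at most $3(\frac18+\frac1{100})<\frac12$.

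The three listed consequences follow directly from (1). ∎

### Proof of Theorem 3

Fix a good agent $i$. Run (9) formally at all good agents, with the sum taken over $\mathcal N_j\cap\mathcal G$ and the term of neighbor $j'$ multiplied by $\omega_{j'}$. When $\omega=\mathbf 1_W$, the values at members of $W$ coincide with those of the committee $W$.

After $k$ steps, the value at $i$ is a polynomial of degree at most $k$ in $\omega$. Set $\omega_i=1$. The proof of Lemma 1 shows that extrapolation recovers the value at $i$ for every committee $W$ with $i\in W\subseteq\mathcal G$.

Take $W=\mathcal G\setminus S$, where $|S|\le b$ and $i\notin S$. Let $\mathbf H=\operatorname{diag}(H_j:j\in W)$. Let $\boldsymbol\varepsilon$ stack the errors of the members of $W$ at the start of the epoch, so that $\|\boldsymbol\varepsilon\|\le\sqrt n\,E_{r-1}$. Their stacked final error is

$$R(\mathbf M_W)\boldsymbol\varepsilon+\big(I-R(\mathbf M_W)\big)\mathbf M_W^{-1}\mathbf H^\top\bar w_W(rP).$$

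The choice of $k$ gives $\|R(\mathbf M_W)\|\le1/(8\sqrt n)$. Since $\mathbf H^\top\mathbf H\preceq\mathbf M_W$, we also have $\|\mathbf M_W^{-1}\mathbf H^\top\|\le\sqrt\kappa$. The error at $i$ is thus at most $\frac18E_{r-1}+\frac98\sqrt\kappa\,\|\bar w(rP)\|$.

Lemma 2, applied on $\mathcal V\setminus\{i\}$, yields (10). The rest of the proof of Theorem 1 applies unchanged. ∎
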